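# Independent Class Orders Remove Task Confusion in Federated Continual Learning with Arbitrary Class Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming Federated Continual Learning (FCL), a client trains on a few classes at a time but must predict over all of them. Classes that never share a data chunk are never compared by the chunk-wise loss, and the resulting task confusion survives even when nothing is forgotten. We show that federation can remove it without cross-chunk replay. For $C$ classes, chunks with boundedly many classes and arbitrary overlap, and norm-bounded models, we prove three results:
1) under a shared class order, overlap can force every minimizer of the chunk-wise cross-entropy to have accuracy $O(1/C)$;
2) under independent random orders, if a class occurs in $n$ chunks on average and $\log^2C\ll n\le C$, the all-class error of every model on separable data is at most $O(\sqrt n)$ times its excess loss, plus $o(1)$;
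3) the underlying loss–error inequality is asymptotically exact at every error level, and it fails for $1\ll n\ll\log^2C$.

Polylogarithmically many clients therefore make every minimizer accurate, although almost no pair of classes ever meets.

## 1 Introduction

Federated learning (FL) [2] trains one model on the data of many clients, and FCL [3] lets those data change over time. Tan and Liu [1] introduced a streaming version in which each client meets the classes in its own random order, through small overlapping chunks without task identifiers. Their method, FedKACE, trains on each chunk with a softmax masked to that chunk's classes, and it keeps a buffer of all earlier classes. They regard different class orders as a source of complementary knowledge. In their ablation, removing aggregation costs between 4 and 11 points of accuracy.

However, it is unclear what different orders contribute to inference over all classes. A masked loss compares two classes only if they share a chunk. The resulting *task confusion* is distinct from forgetting [4] and is regarded as a basic obstacle to discriminative class-incremental learning [5]. Two natural arguments suggest that federation helps little. First, making every pair of classes meet takes on the order of $C$ clients. Second, even the loss averaged over all class orders changes by only $O(1/C)$ when the classes are merged in pairs, so convergence to that average says almost nothing about accuracy.

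We show that the *deviation* from the average supplies the missing signal. A model can lower its loss by adapting each class to the particular classes that it happened to meet. Two confused classes must share one adaptation, which forfeits a fixed fraction of this gain. We compute that fraction exactly, uniformly over all models and all ways of confusing classes.

This paper makes three contributions.

1. We show that class overlap can force confusion in every minimizer when the clients share one class order (Theorem 1).

2. For independent orders and arbitrary overlap, we determine the asymptotically smallest loss compatible with each all-class error. We also show that $\log^2C$ is the exact order of the threshold for this law (Theorems 2 and 3).

3. We deduce a regret bound with the optimal constant. It implies that all global minimizers, and all local minimizers with free features in moderate dimension, match the accuracy of joint training up to $o(1)$ (Theorem 4).

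## 2 Related Works

### 2.1 Task Confusion

Masked or restricted softmax losses are common in continual and federated learning [1, 9, 10]. The theory of their all-class accuracy is of three types. *Decomposition* results reduce class-incremental learning to within-task prediction and out-of-distribution detection [6]. *Infeasibility* results show that a minimizer of the summed within-task losses need not minimize the joint loss. Khademi Nori and Kim [5] prove this, and they hypothesize that such a model has accuracy at most $1/T$ on $T$ disjoint tasks. *Conditional* results bound confusion when fixed features already separate the tasks [7, 8].

We study the same summed objective as [5], with learned features. Separation of the features is a conclusion of our theorems.

### 2.2 Softmax Losses on Subsets of Classes

Joint training with normalized features leads to a regular simplex [11, 12]. Its extensions to subsets are of two types. *Population* analyses average over all subsets. The simplex remains optimal [13], but transfer bounds to the all-class loss deteriorate when there are few negatives per class [14]. *Fixed-batch* analyses show that exact recovery of the joint geometry requires all batches [15] or requires every pair of classes to meet [17]. They also quantify the spread of similarities under one fixed partition [16]. To our knowledge, no earlier result guarantees top-1 accuracy when a vanishing fraction of the pairs meet.

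Our proofs use several existing ideas. The leading constant of the optimal loss parallels the value of the semidefinite program of Montanari and Sen [18]. The variational bound in Lemma 3 is a Gaussian analogue of Lehner's formula [19], transferred by Tropp's comparison theorem [20]. Its concentration step follows the entropy method of [22, 23]. Lemma 5 adapts an argument of Mei et al. [24].

## 3 Notation and Problem Formulation

There are $C$ classes with input distributions $P_1,\dots,P_C$, and there are $K$ clients. Client $k$ has a *class order* $\pi_k$, which is a permutation of $[C]$. It also has a fixed *schedule* $\mathcal S_k$, which is a list of windows $S\subseteq[C]$, one for each round so far. The chunk for window $S$ contains the classes $\pi_k(S)$.

We assume that $2\le|S|\le m$ and that each position lies in at most $b$ windows of each schedule. Schedules may differ between clients and may overlap in any way. Unless stated otherwise, the orders are independent and uniform, as in [1]. The average number of chunks containing a class is
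$$n=\frac1C\sum_k\sum_{S\in\mathcal S_k}|S|.$$
If each client passes through all classes, then $n\asymp K$. At most a fraction $(m-1)n/(C-1)$ of the class pairs ever share a chunk.

A model $\theta$ consists of a measurable feature map $\phi$ and classifier vectors $w_1,\dots,w_C$, all with values in the unit ball of $\mathbb R^d$. The dimension $d$ is arbitrary. For a logit scale $\beta>0$, the cumulative masked loss is
$$\mathcal L(\theta)=\frac1{nC}\sum_k\sum_{S\in\mathcal S_k}\sum_{y\in\pi_k(S)}\mathbb E_{x\sim P_y}\log\sum_{c\in\pi_k(S)}e^{\beta\langle w_c-w_y,\phi(x)\rangle}.$$
This is the objective of a learner that forgets nothing but never compares classes across chunks. Its infimum over all models is $\mathcal L^*$. The all-class error at margin $\gamma$ is
$$\mathrm{ERR}_\gamma(\theta)=\frac1C\sum_y\Pr_{x\sim P_y}\Big[\min_{c\ne y}\langle w_y-w_c,\phi(x)\rangle\le\gamma\Big],\qquad \mathrm{ERR}=\mathrm{ERR}_0 .$$

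The data are *separable* if the $P_y$ are carried by disjoint sets, as in any training set with distinct inputs. Joint training then has zero error and margin $C/(C-1)$ [11]. In that case $\mathrm{ERR}$ is the accuracy gap to joint training, the analogue of the regret in [1].

Define symmetric matrices $T_k$ with zero diagonal and
$$(T_k)_{ij}=\sum_{S\in\mathcal S_k:\ i,j\in S}\frac{\beta}{e^\beta+|S|-1}\qquad(i\neq j).$$
Our results involve the following quantities, which depend only on the schedules:
$$\mathcal L_0=\frac1{nC}\sum_k\sum_{S\in\mathcal S_k}|S|\log\big(1+(|S|-1)e^{-\beta}\big),\qquad v=\frac1C\sum_k\|T_k\|_F^2,\qquad \Delta=\frac{2\sqrt v}{n}.$$
Here $\mathcal L_0$ is the loss of orthonormal class vectors, and $\Delta\asymp n^{-1/2}$. The parameters $m,b,\beta$ are fixed, and implied constants depend only on them. Limits are taken as $C\to\infty$.

## 4 Main Results

### 4.1 Confusion under a Shared Class Order

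Tan and Liu identify class overlap as a cause of confusion between old and new knowledge. Under a shared order this effect can be exact: the class entering a sliding window must take the place of the class leaving it.

**Theorem 1 (Overlap Forces Confusion).** *Let the data be separable and let $m<C$ divide $C$. Suppose that all clients use one order $\pi$, and that the windows occurring in their schedules are exactly the $C$ cyclic intervals of length $m$. Then $\mathcal L$ has minimizers, and every minimizer satisfies $w_{\pi(i+m)}=w_{\pi(i)}$ for all $i$. Every minimizer is perfectly accurate within each chunk, but its all-class accuracy under random tie-breaking is at most $m/C$.*

Appendix A.2 gives the proof.

### 4.2 The Loss–Error Inequality under Independent Orders

With independent orders, a model can gain up to about $\Delta$ over orthonormal class vectors. A model that misclassifies every input can gain only about $\Delta/\sqrt2$. Put
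$$\varepsilon=\Big(\frac{\log^2C}{n}\Big)^{1/4},\qquad a_0=1-\frac1{\sqrt2},\qquad a_\gamma=2^{-13}(1-\gamma)^6\quad(0<\gamma<1).$$

**Theorem 2 (Loss–Error Inequality).** *There is a constant $c_*=c_*(m,b,\beta)$ with the following property. Let $c_*\log^2C\le n\le C$ and fix $\gamma\in[0,1)$. With probability $1-O(1/C)$ over the class orders, simultaneously for all distributions $P_1,\dots,P_C$ and all models in all dimensions,*
$$\mathcal L(\theta)\ \ge\ \mathcal L_0-\Delta\big(1-a_\gamma\,\mathrm{ERR}_\gamma(\theta)+O(\varepsilon)\big).\tag{1}$$

The theorem places no condition on the feature architecture or the training algorithm. It applies to both training and test distributions.

The threshold comes from a count. There are $e^{O(C\log C)}$ ways to group confused classes, and each grouping gains an extra constant fraction of $\Delta$ with probability $e^{-\Omega(C\sqrt n)}$. Appendix A.6 gives the proof.

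### 4.3 Sharpness

**Theorem 3 (Sharpness).** *Let the data be separable. In (a) and (b), assume $n\to\infty$ and $n\le C$; those two statements hold with probability tending to one.*

*(a) For each fixed $\nu\in[0,1)$, some model has $\mathrm{ERR}\ge\nu$ and $\mathcal L\le\mathcal L_0-\Delta(1-a_0\nu-o(1))$.*

*(b) If $n=o(\log^2C)$, some model has $\mathrm{ERR}\ge1-C^{-1/2}$ and $\mathcal L\le\mathcal L_0-\Delta(1-o(1))$.*

*(c) For all schedules and all orders, some model has $\mathrm{ERR}\ge1-C^{-1/2}$ and $\mathcal L\le\mathcal L^*+O(\log\log C/\log C)$.*

For $\log^2C\ll n\le C$, Theorem 2 and part (a) give the exact trade-off
$$\inf\{\mathcal L(\theta):\mathrm{ERR}(\theta)\ge\nu\}=\mathcal L_0-\Delta\Big(1-\big(1-\tfrac1{\sqrt2}\big)\nu+o(1)\Big).$$
By part (b), this law fails for $1\ll n\ll\log^2C$. Appendix A.9 gives the proof.

### 4.4 Regret of Trained Models

**Theorem 4 (Vanishing Regret).** *Let the data be separable, let $\log^2C\ll n\le C$, and fix $\gamma\in[0,1)$. The following hold with probability tending to one.*

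*(a) $\mathcal L^*=\mathcal L_0-(1+o(1))\Delta$, and uniformly over all models,*
$$\mathrm{ERR}(\theta)\le(2+\sqrt2)\,\frac{\mathcal L(\theta)-\mathcal L^*}{\Delta}+o(1).\tag{2}$$
*The constant $2+\sqrt2$ is optimal. The same bound holds for $\mathrm{ERR}_\gamma$ with the constant $1/a_\gamma$.*

*(b) Suppose that the $P_y$ have finite supports. Treat the features of the samples and the vectors $w_c$ as free variables on the unit sphere of $\mathbb R^d$. If $d\gg\sqrt n$, every local minimizer of $\mathcal L$ has $\mathrm{ERR}_\gamma=o(1)$.*

Since $\gamma<1$ is arbitrary, minimizers recover almost the full margin of joint training on almost all inputs. The slope in (2) is $\Theta(\sqrt n)$, so it can be made only slightly larger than $\log C$. By Theorem 3(c), no choice of schedules and orders gives a slope of order $o(\log C/\log\log C)$. Appendix A.10 gives the proof.

## 5 Application to the Streaming Benchmark

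**Class overlap.** The benchmark of [1] slides a window of size $m=5$ along each client's cyclic class list. After one pass,
$$\Delta=\frac{2\beta}{e^\beta+m-1}\sqrt{\frac{\chi}{K}},$$
where $\chi=m-1$ for disjoint windows and $\chi=(m-1)(2m-1)/(3m)$ for stride one. Stride one forces collapse under a shared order. Under independent orders it only multiplies the slope in (2) by $\sqrt{5/3}$.

**Intermediate rounds.** After $t$ rounds of the first pass, $n=Ktm/C$. Theorem 4 therefore applies once $t\gg C\log^2C/K$, provided $n\le C$. If $K\gg\log^2C$, this happens while each client has seen only a vanishing fraction of the classes. Masking the global model to a client's own classes only removes competitors, so it creates no new errors.

**Comparison with the averaged loss.** By Lemma 2(i) and (5) below, the loss averaged over all orders is at least $\mathcal L_0-O(1/C)$. Assigning one orthonormal vector to each pair of classes gives an averaged loss of at most $\mathcal L_0+O(1/C)$. A bound like (2) for the averaged loss must therefore have slope $\Omega(C)$. The finite random federation penalizes confusion far more strongly than its own expectation does.

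## 6 Limitations

The results concern confusion alone. They do not explain how to minimize $\mathcal L$ in one pass without forgetting. Inequality (1) is informative only for a model expressive enough to reach a loss below $\mathcal L_0-\Delta/\sqrt2$. We treat bounded norms with fixed $m,b,\beta$, and the constants make no numerical prediction for $C=100$ and $K=10$.

The threshold $\log^2C$ is sharp for (1). For (2), Theorem 3(c) shows sharpness only up to a factor $(\log\log C)^2$. Whether exact minimizers remain accurate with fewer clients is open.

## 7 Conclusion

Under a shared class order, overlapping chunks can force confusion even when nothing is forgotten. Under independent orders, slightly more than $\log^2C$ clients make the same chunk-wise loss control the error over all classes, with an exact linear trade-off. Different class orders thus have a benefit that does not come from additional samples: they separate classes that no client has ever seen together.

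## Appendix A: Theorem Proofs

Lemmas 1–3 lead to Theorem 2. Lemmas 4 and 5 are then used for Theorems 3 and 4.

### A.1 Conventions and Cited Results

We assume that $C$ is large. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|M\|$ for the operator norm. A *correlation matrix* is a Gram matrix of unit vectors. For any matrix $M$ and vectors $p_y,q_c$,
$$\Big|\sum_{y,c}M_{yc}\langle p_y,q_c\rangle\Big|\le\|M\|\Big(\sum_y\|p_y\|^2\Big)^{1/2}\Big(\sum_c\|q_c\|^2\Big)^{1/2}.\tag{3}$$
Let $\Gamma$ be the $C\times C$ Gaussian orthogonal ensemble, normalized by $\mathbb E\langle\Gamma,M\rangle^2=2\|M\|_F^2/C$ for symmetric $M$. Every moment of $\|\Gamma\|$ is $O(1)$.

**Fact 1** ([20, Theorem 1.1 and (1.8)]). Let $Y$ be a sum of independent symmetric $C\times C$ matrices, each within $R$ of its mean in operator norm. Let $H$ be a Gaussian symmetric matrix with the same mean and at least as large a covariance. Put
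$$\zeta(t)=\sqrt{2t\Big(\tfrac R3\,\mathbb E\lambda_{\max}(H-\mathbb EH)+\sup_{\|u\|=1}\mathrm{Var}(u^\top Hu)\Big)}+\tfrac{Rt}3 .$$
Then $\mathbb E\lambda_{\max}(Y)\le\mathbb E\lambda_{\max}(H)+\zeta(\log C)$ and $\Pr[\lambda_{\max}(Y)\ge\mathbb E\lambda_{\max}(H)+\zeta(t)]\le Ce^{-t}$.

**Fact 2** ([21], tensorized). Let $\pi^{k,ac}$ be obtained from $\pi=(\pi_1,\dots,\pi_K)$ by exchanging classes $a$ and $c$ in order $k$. Define
$$V(f)=\frac1C\sum_k\sum_{a<c}\big(f(\pi)-f(\pi^{k,ac})\big)_+^2 .$$
Then $\mathrm{Ent}(e^f)\le c_0\,\mathbb E[V(f)e^f]$ for an absolute constant $c_0$. This is the one-sided form of the modified logarithmic Sobolev inequality for random transpositions.

**Fact 3** (Sudakov–Fernique [25]). If two Gaussian processes have the same mean function, the one with larger increment variances has at least as large an expected supremum.

**Fact 4** ([26]). For a nonzero finite positive measure $\varrho$ on $\mathbb R$ and $\operatorname{Im}z>0$, the equation $s=-\int(\lambda+z+s)^{-1}d\varrho(\lambda)$ has a unique solution with $\operatorname{Im}s\ge0$.

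### A.2 Proof of Theorem 1

Let $S$ be the class set of a chunk, and let $\bar w_S$ be the mean of its classifier vectors. The average of $\langle w_y-w_c,\phi(x)\rangle$ over distinct $y,c\in S$ and $x\sim P_y$ is
$$\bar t=\frac1{m-1}\sum_{y\in S}\langle w_y-\bar w_S,\mathbb E_{P_y}\phi\rangle\le\frac m{m-1}\sqrt{1-\|\bar w_S\|^2}.$$
The function $\log(1+\sum_{j<m}e^{-\beta t_j})$ is symmetric and strictly convex. The mean loss of the chunk is therefore at least
$$\log\big(1+(m-1)e^{-\beta\bar t}\big)\ge\log\big(1+(m-1)e^{-\beta m/(m-1)}\big).$$
Equality throughout forces $\bar w_S=0$. It also forces all within-chunk margins to equal $m/(m-1)$ almost surely.

Give class $\pi(i)$ vertex number $i\bmod m$ of a regular simplex, both as its feature and as its classifier vector. This attains equality in every chunk, so every minimizer does too. Subtracting the equations $\bar w_S=0$ for consecutive windows gives $w_{\pi(i+m)}=w_{\pi(i)}$. Each class thus ties with $C/m-1$ others on every input. ∎

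### A.3 Proof of Lemma 1

Define $A_k$ by $(A_k)_{\pi_k(i)\pi_k(j)}=(T_k)_{ij}$, and put $A=\sum_kA_k$. The symmetric matrices with zero diagonal split orthogonally into three permutation-invariant spaces:

- the multiples of $J-I$;
- the matrices with off-diagonal entries $r_y+r_c$, where $\sum_yr_y=0$;
- the matrices with zero row sums.

The last space is the irreducible representation indexed by $(C-2,2)$, of dimension $C(C-3)/2$. Superscripts $(0),(1),(2)$ denote the three projections. If $r$ is the centered vector of row sums of $A$, then
$$A^{(0)}=\mathbb EA=\frac DC(J-I),\qquad A^{(1)}=\frac{r\mathbf 1^\top+\mathbf 1r^\top-2\operatorname{diag}r}{C-2},$$
where the first equation defines $D$. Put $\tilde A=A-\mathbb EA$, $Y_k=-A_k^{(2)}/\sqrt v$ and $\hat A=\sum_kY_k$.

**Lemma 1 (The Co-occurrence Matrix).** *Let $1\le n\le C$.*

*(i) We have $v\asymp D\asymp n$ and $\|Y_k\|=O(n^{-1/2})$. The matrix $Y_k$ is centered and has the covariance of $\sigma_k\Gamma^{(2)}$, where $\sigma_k^2=\|Y_k\|_F^2/(C-3)=O(1/n)$ is deterministic. Moreover, $\sigma^2:=\sum_k\sigma_k^2=1+O(1/C)$.*

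*(ii) We have $\|r\|=O(\sqrt{nC})$ and $\|\tilde A\|=O(\sqrt n+\log C)$, both in expectation and with probability $1-O(1/C)$.*

*(iii) Every correlation matrix $X$ satisfies $|\langle A^{(1)},X\rangle|=O\big(\|r\|\sqrt{\langle J,X\rangle/C}\big)$.*

*(iv) If $n\ge\log^2C$, every deterministic $Z\succ0$ satisfies $\mathbb E\lambda_{\max}(\hat A-Z^{-1})\le\operatorname{tr}Z/C+O(\varepsilon)$.*

**Proof.** (i) Each row of $T_k$ has $O(1)$ nonzero entries, each of size $\Theta(1)$. Hence $\|T_k\|=O(1)$. Both $\|T_k\|_F^2$ and $\langle J,T_k\rangle$ are of order $\sum_{S\in\mathcal S_k}|S|\le bC$. Also,
$$\|T_k^{(0)}\|_F^2+\|T_k^{(1)}\|_F^2=O(\|T_k\mathbf 1\|^2/C)=O(\|T_k\|_F^2/C).$$
The covariance operator of $Y_k$ is symmetric and commutes with all permutations. It is therefore scalar on the irreducible space, and its trace is $\|Y_k\|_F^2$. The mean is zero because that space has no invariant vector. These observations give (i).

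(iv) For unit vectors $x,x'$,
$$\mathbb E(x^\top\Gamma x-x'^\top\Gamma x')^2=\tfrac4C\big(1-\langle x,x'\rangle^2\big)\le\tfrac4C\|x-x'\|^2 .$$
With $g$ a standard Gaussian vector, Fact 3 gives
$$\mathbb E\lambda_{\max}(\Gamma-Z^{-1})\le\mathbb E\sup_x\Big(\frac{2\langle g,x\rangle}{\sqrt C}-x^\top Z^{-1}x\Big)\le\frac{\mathbb E\,g^\top Zg}{C}=\frac{\operatorname{tr}Z}C .$$
Apply Fact 1 with $H=\sigma\Gamma-Z^{-1}$ and $R=O(n^{-1/2})$. Here $\zeta(2\log C)=O(\varepsilon+\varepsilon^2)$, and replacing $\sigma$ by $1$ costs $O(1/C)$.

(ii) Fact 1 applied to $\pm\hat A$ gives $\|\hat A\|=O(1+\varepsilon^2)$, in expectation and with probability $1-2/C$. Thus $\|A^{(2)}\|=O(\sqrt n+\log C)$.

Next, $r=\sum_kr_k$ is a sum of independent centered vectors. The norm of $r_k$ is deterministic and $O(\|T_k\|_F)$, and its covariance is $\|r_k\|^2(I-J/C)/(C-1)$. Hence
$$\mathbb E\|r\|^2=O(nC),\qquad\mathrm{Var}\|r\|^2=\frac4{C-1}\sum_{k<l}\|r_k\|^2\|r_l\|^2=O(n^2C).$$
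Chebyshev's inequality and $\|A^{(1)}\|=O(\|r\|/\sqrt C)$ give (ii).

(iii) We have $\langle\operatorname{diag}r,X\rangle=0$ and $|r^\top X\mathbf 1|^2\le(r^\top Xr)\langle J,X\rangle\le C\|r\|^2\langle J,X\rangle$. ∎

### A.4 Proof of Lemma 2

Suppose that all inputs of class $y$ have the same feature $h_y$, and that all $h_y$ and $w_c$ are unit vectors. Put
$$X_{yc}=\langle w_y,w_c\rangle,\quad U_{yc}=1+\langle h_y,w_c-w_y\rangle,\quad e_y=h_y-w_y,\quad\alpha^2=\frac1C\sum_y\|e_y\|^2 .$$
For a sufficiently large constant $c_1$, let $\mathcal E$ be the set of correlation matrices for which both $\|X\|_F^2$ and $\langle J,X\rangle$ are at most $c_1C^2/\sqrt n$.

**Lemma 2 (Reduction to the Gram Matrix).**

*(i) There are constants $\kappa,\kappa'>0$ such that*
$$\langle A,U+\kappa\,U\circ U\rangle\le nC(\mathcal L-\mathcal L_0)\le\langle A,U+\kappa'\,U\circ U\rangle .$$

*(ii) Let $\log^2C\le n\le C$, and assume the bounds of Lemma 1(ii). If $\mathcal L\le\mathcal L_0$, then $\alpha^2=O(n^{-1/2})$, $X\in\mathcal E$, and*
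$$nC(\mathcal L-\mathcal L_0)\ge\langle\tilde A,X\rangle-O(n^{1/4}C).$$

**Proof.** (i) The loss of class $y$ in a chunk with class set $S$ is $\log(1+e^{-\beta}\sum_{c\in S\setminus y}e^{\beta U_{yc}})$. As a function of these entries, it has all partial derivatives equal to $\beta/(e^\beta+|S|-1)$ at the origin. Its Hessian is positive definite on the compact cube $[-1,3]^{|S|-1}$, which contains the entries. Apply Taylor's theorem and sum.

(ii) We have $(U-X)_{yc}=\langle(e_y,\tfrac12\|e_y\|^2),(w_c,1)\rangle$ and $\|e_y\|\le2$. By (3),
$$|(U-X)_{yc}|\le2\|e_y\|,\qquad|\langle\tilde A,U-X\rangle|\le2\alpha C\|\tilde A\| .\tag{4}$$
Let $\bar w$ and $\bar e$ be averages over the classes, and put $\mu=\|\bar w\|$. Since $\|\bar e\|\le\alpha$,
$$\langle\mathbb EA,U\rangle=DC\big(\mu^2+\langle\bar e,\bar w\rangle+\tfrac12\alpha^2\big)-D\ge\tfrac16DC(\mu^2+\alpha^2)-D.\tag{5}$$
Combining these bounds with (i) gives
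$$nC(\mathcal L-\mathcal L_0)\ge\tfrac16DC(\mu^2+\alpha^2)+\kappa\langle A,U\circ U\rangle+\langle\tilde A,X\rangle-2\alpha C\|\tilde A\|-D.\tag{6}$$
The last three terms are $O(\sqrt n\,C)$ in absolute value. Hence $\mathcal L\le\mathcal L_0$ implies $\mu^2+\alpha^2=O(n^{-1/2})$ and $\langle A,U\circ U\rangle=O(\sqrt n\,C)$. In particular, $\langle J,X\rangle=C^2\mu^2=O(C^2/\sqrt n)$.

By (4),
$$\langle A,X\circ X\rangle\le2\langle A,U\circ U\rangle+8\sum_y(A\mathbf 1)_y\|e_y\|^2=O(\sqrt n\,C),$$
because the last sum is at most $DC\alpha^2+4C\|\tilde A\|$. Since $X\circ X$ is a correlation matrix, we also have
$$\langle A,X\circ X\rangle\ge\frac DC\|X\|_F^2-D-C\|\tilde A\|.$$
Thus $\|X\|_F^2=O(C^2/\sqrt n)$, and $X\in\mathcal E$. Finally, insert $\alpha=O(n^{-1/4})$ into (6) and drop its first two terms. ∎

### A.5 Proof of Lemma 3

**Lemma 3 (Uniform Variational Bound).** *Let $c_*\log^2C\le n\le C$, and let $\mathcal Z$ be a deterministic family of at most $C^C$ positive definite matrices. With probability at least $1-1/C$, all $Z\in\mathcal Z$ and $X\in\mathcal E$ satisfy*
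$$-\langle\tilde A,X\rangle\le\sqrt v\,\big(\langle Z^{-1},X\rangle+\operatorname{tr}Z+O(\varepsilon C)\big).$$

**Proof.** Fix $Z$ and define
$$\Phi=\max_{X\in\mathcal E}\big\{-\langle\tilde A,X\rangle-\sqrt v\langle Z^{-1},X\rangle\big\}.$$
The expression in braces equals $\sqrt v\langle\hat A-Z^{-1},X\rangle-\langle A^{(1)},X\rangle$. Since $\operatorname{tr}X=C$ and $n^{-1/4}\le\varepsilon$, Lemma 1 gives
$$\mathbb E\Phi\le\sqrt v\big(\operatorname{tr}Z+O(\varepsilon C)\big).\tag{7}$$

*A variance proxy.* For $X\in\mathcal E$, let $\rho_y=C^{-1}\sum_cX_{yc}^2$ and $Q(X)_{yc}=X_{yc}^2+\rho_y+\rho_c\in[0,3]$. Define
$$\Psi=\max_{X\in\mathcal E}\langle A,Q(X)\rangle.$$
We have $\langle\mathbb EA,Q(X)\rangle\le3D\|X\|_F^2/C$, and (3) gives $|\langle\tilde A,Q(X)\rangle|\le3C\|\tilde A\|$. Hence $\mathbb E\Psi=O(\sqrt n\,C)$.

Let $X$ attain $\Phi(\pi)$. Using the same $X$ after an exchange gives
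$$\Phi(\pi)-\Phi(\pi^{k,ac})\le2\sum_{y\ne a,c}\big((A_k)_{cy}-(A_k)_{ay}\big)(X_{ay}-X_{cy}).$$
The row sums of $A_k$ are $O(1)$. By Cauchy–Schwarz, the square of the right side is at most
$$O(1)\sum_y\big((A_k)_{ay}+(A_k)_{cy}\big)(X_{ay}^2+X_{cy}^2).$$
Summing over $k,a,c$ and dividing by $C$ gives $V(\Phi)=O(\langle A,Q(X)\rangle)=O(\Psi)$.

Now let $X$ attain $\Psi(\pi)$, and put $q_{k,a}=\sum_y(A_k)_{ay}Q(X)_{ay}=O(1)$. All entries are nonnegative, so an exchange lowers $\Psi$ by at most $2(q_{k,a}+q_{k,c})$. Hence $V(\Psi)=O(\sum_{k,a}q_{k,a})=O(\Psi)$. There is thus a constant $c_2$ such that, for every $\pi$,
$$2c_0V(\Phi)\le c_2\Psi,\qquad2c_0V(\Psi)\le c_2\Psi.\tag{8}$$

*Exponential moments.* Let $f$ be any function of $\pi$, and put $\Theta=\log\mathbb Ee^{2c_0V(f)}\ge0$. For $0<t\le1$, Fact 2 and the variational formula for entropy give
$$\mathrm{Ent}(e^{tf})\le\frac{t^2}2\,\mathbb E\big[2c_0V(f)e^{tf}\big]\le\frac{t^2}2\big(\mathrm{Ent}(e^{tf})+\Theta\,\mathbb Ee^{tf}\big).$$
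Hence $\mathrm{Ent}(e^{tf})\le t^2\Theta\,\mathbb Ee^{tf}$. This says that $t^{-1}\log\mathbb Ee^{tf}$ has derivative at most $\Theta$. Integrating over $(0,1]$ gives
$$\log\mathbb Ee^{f-\mathbb Ef}\le\log\mathbb Ee^{2c_0V(f)}.\tag{9}$$

The function $\psi(t)=\log\mathbb Ee^{t\Psi}$ is convex and nondecreasing, with $\psi(0)=0$. For $0<t\le1/(2c_2)$, (8) and (9) give
$$\psi(t)\le t\,\mathbb E\Psi+\psi(c_2t^2)\le t\,\mathbb E\Psi+\tfrac12\psi(t).$$
Thus $\psi(t)\le2t\,\mathbb E\Psi$ in this range. Choose $c_*\ge1$ so large that $c_2\varepsilon^2\le1/(2c_2)$. Applying (9) to $\varepsilon\Phi$ gives
$$\log\mathbb Ee^{\varepsilon(\Phi-\mathbb E\Phi)}\le\psi(c_2\varepsilon^2)=O(\varepsilon^2\sqrt n\,C)=O(C\log C).$$
By Markov's inequality, except with probability $C^{-C-1}$,
$$\Phi-\mathbb E\Phi\le O(C\log C/\varepsilon)=O(\varepsilon\sqrt n\,C).$$
A union bound over $\mathcal Z$ and (7) finish the proof. ∎

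### A.6 Proof of Theorem 2

It suffices to prove (1) simultaneously for all configurations with one feature $h_y$ per class. For a general model, draw $x_y\sim P_y$, put $h_y=\phi(x_y)$, and take expectations in (1).

We may also assume unit norms. Adding one coordinate for the features and another for the classifier vectors achieves this without changing any logit. Finally, we may assume $\mathcal L\le\mathcal L_0$, since otherwise (1) is trivial.

Lemmas 2 and 3 now give, for every $Z\in\mathcal Z$,
$$\mathcal L\ge\mathcal L_0-\Delta\Big(\frac{\langle Z^{-1},X\rangle+\operatorname{tr}Z}{2C}+O(\varepsilon)\Big).\tag{10}$$

*The case $\gamma=0$.* For a partition of $[C]$ into blocks $B$, let $\Pi_B=\mathbf 1_B\mathbf 1_B^\top/|B|$ and $\Pi=\sum_B\Pi_B$. Let $\mathcal Z$ contain, for each partition, the matrix
$$Z=\sum_B\sqrt{|B|}\,\Pi_B+n^{-1/4}(I-\Pi).$$

Each misclassified class $y$ has a competitor $c(y)\neq y$ with $\|h_y-w_{c(y)}\|\le\|h_y-w_y\|$. Therefore $\|w_y-w_{c(y)}\|\le2\|e_y\|$. Form the graph with edges $\{y,c(y)\}$, and delete edges as long as no new isolated vertex appears. What remains is a union of disjoint stars that covers every misclassified class.

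Take these stars and the remaining singletons as blocks. The mean $\bar w_B$ minimizes the sum of squared distances within $B$, so comparison with the center of each star gives
$$\langle I-\Pi,X\rangle=\sum_B\sum_{y\in B}\|w_y-\bar w_B\|^2\le4C\alpha^2=O(C/\sqrt n).$$
Also $\langle\Pi_B,X\rangle\le|B|$, and $\sqrt{|B|}\le|B|/\sqrt2$ whenever $|B|\ge2$. Hence
$$\langle Z^{-1},X\rangle+\operatorname{tr}Z\le2\sum_B\sqrt{|B|}+O(n^{-1/4}C)\le2C\big(1-a_0\,\mathrm{ERR}+O(\varepsilon)\big).$$
Substitution into (10) proves (1).

*The case $\gamma>0$.* Put $\eta=(1-\gamma)/2$ and $q=\eta^2/2$. For each matching on $[C]$, let $\mathcal Z$ contain the block-diagonal matrix that equals $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)^{1/2}$ on matched pairs and $1$ on the other classes.

Take a maximal matching among the pairs with $X_{yc}\ge q$, and let it have $p$ pairs. A matched pair with correlation $x\ge q$ contributes
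$$\frac{1+x}{\sqrt{1+q}}+\frac{1-x}{\sqrt{1-q}}\le\sqrt{1+q}+\sqrt{1-q}\le2-\frac{q^2}4$$
to $\langle Z^{-1},X\rangle$. It contributes $\sqrt{1+q}+\sqrt{1-q}$ to $\operatorname{tr}Z$. The fraction in (10) is therefore at most $1-pq^2/(4C)$.

By (4), a class $y$ with margin at most $\gamma$ satisfies either $\|e_y\|\ge\eta/2$ or $X_{yc}\ge\eta$ for some $c\ne y$. There are at most $4C\alpha^2/\eta^2$ classes of the first kind.

For the second kind, if $y$ is unmatched, then $c$ is matched by maximality. Suppose that $t$ unmatched classes share the same $c$. Their mutual correlations are below $q$, so
$$t^2\eta^2\le\Big\|\sum w_y\Big\|^2\le t+t^2q.$$
Thus $t\le1/q$, and there are at most $2p(1+1/q)\le4p/q$ classes of the second kind. It follows that
$$\frac{pq^2}{4C}\ge\frac{q^3}{16}\mathrm{ERR}_\gamma-O(\alpha^2).$$
Since $q^3/16=a_\gamma$, this proves (1). ∎

### A.7 Proof of Lemma 4

On separable data, a correlation matrix $X$ defines a model: take unit vectors $w_y$ with Gram matrix $X$, and put $\phi=w_y$ on class $y$. For this model $U=X$, so Lemma 2(i) gives
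$$nC(\mathcal L-\mathcal L_0)\le F(X):=\langle A,X+\kappa'X\circ X\rangle.\tag{11}$$

**Lemma 4 (Construction).** *Let $n\to\infty$ with $n\le C$, and fix $\nu\in[0,1)$. Fix $\lceil\nu C/2\rceil$ disjoint pairs of classes. With probability tending to one, there is a correlation matrix $X$ with $X_{yc}=1$ on these pairs and*
$$F(X)\le-2\sqrt v\,C\,(1-a_0\nu-o(1)).$$

**Proof.** Let $B_1,\dots,B_N$ be the pairs and the remaining singletons, and put $\ell_j=|B_j|$. Then $\sum_j\sqrt{\ell_j}=C(1-a_0\nu)+O(1)$. Let $\Xi$ have the orthonormal columns $\mathbf 1_{B_j}/\sqrt{\ell_j}$. Put $\lambda_j=\ell_j^{-1/2}$ and $\Lambda=\operatorname{diag}(\lambda_j)$.

Fix $\delta\in(0,1/2)$; implied constants in this proof may depend on $\delta$. Define
$$g_j=\frac{-1}{\lambda_j+\mathrm i\delta}=\frac{-\sqrt{\ell_j}+\mathrm i\delta\ell_j}{1+\ell_j\delta^2},\qquad s=\frac1C\sum_jg_j,\qquad z=\mathrm i\delta-s.$$
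Since $\sum_j\ell_j=C$, we have $\operatorname{Im}z\ge\delta^3/2$. For real symmetric $M$, the resolvent $G(M)=(\Xi^\top M\Xi-\Lambda-z)^{-1}$ therefore has norm $O(1)$. Write $G=G(\hat A)$. We first prove that
$$\frac1C\sum_j\mathbb E|G_{jj}-g_j|^2\to0.\tag{12}$$

*The Gaussian mean.* For $G'=G(\Gamma)$, Gaussian integration by parts gives
$$1+(\lambda_j+z)\,\mathbb EG'_{jj}=-\frac1C\,\mathbb E\big[G'_{jj}\operatorname{tr}G'+(G'^2)_{jj}\big].$$
By the Gaussian Poincaré inequality, the variance of $\operatorname{tr}G'/C$ tends to zero. With $\bar s=\mathbb E\operatorname{tr}G'/C$, we obtain $\mathbb EG'_{jj}=-(\lambda_j+z+\bar s)^{-1}+o(1)$.

By construction, $g_j=-(\lambda_j+z+s)^{-1}$. The block proportions converge, so the limit of $s$ and every limit point of $\bar s$ solve the same equation in Fact 4. Hence $\mathbb EG'_{jj}-g_j\to0$.

*Comparison of means.* Let $f(M)$ be $C^{-1}$ times the sum of $G(M)_{jj}$ over the blocks of one size. By the resolvent expansion, its second-order Taylor remainder in direction $Y$ is $O(\|Y\|\,\|Y\|_F^2/C)$.

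Replace the $Y_k$, one at a time, by independent copies of $\sigma_k\Gamma^{(2)}$. The first two moments agree by Lemma 1(i). The Gaussian matrix $\Gamma-\Gamma^{(2)}$ has $\mathbb E\|\Gamma-\Gamma^{(2)}\|_F^2=4$, so $\|\Gamma^{(2)}\|$ has bounded moments. The total change in $\mathbb Ef$ is therefore
$$O\Big(\sum_k\big(n^{-1/2}\sigma_k^2+\sigma_k^3\big)\Big)=O(n^{-1/2}).$$
The resulting sum has the law of $\sigma\Gamma^{(2)}$. Replacing it by $\Gamma$ costs $O(C^{-1/2})$, because $f$ is $O(C^{-1/2})$-Lipschitz in Frobenius norm. By permutation symmetry, $\mathbb EG_{jj}$ depends only on $\ell_j$. Thus $C^{-1}\sum_j|\mathbb EG_{jj}-g_j|\to0$.

*The variance.* Let $G^{[k]}=G(\hat A-Y_k)$, and let $u$ be column $j$ of $\Xi G^{[k]}$. This vector has bounded norm and is independent of $Y_k$. The resolvent expansion gives
$$|G_{jj}-G^{[k]}_{jj}|\le|u^\top Y_ku|+O(\|Y_ku\|^2).$$
By Lemma 1(i), $\mathbb E|u^\top Y_ku|^2=O(\sigma_k^2/C)$ and $\mathbb E\|Y_ku\|^4=O(\sigma_k^2/n)$. The Efron–Stein inequality gives $\mathrm{Var}(G_{jj})=O(1/n)$, which completes (12).

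*The correlation matrix.* Put $X^0=\delta^{-1}\Xi(\operatorname{Im}G)\Xi^\top$. This matrix is positive semidefinite and has norm $O(1)$. Using $1+(\lambda_j+z)g_j=-sg_j$ and (12),
$$\begin{aligned}\langle\hat A,X^0\rangle&=\frac1\delta\operatorname{Im}\sum_j\big(1+(\lambda_j+z)G_{jj}\big)\\&=-\frac C\delta\operatorname{Im}(s^2)+o_P(C)\ \ge\ 2\sum_j\sqrt{\ell_j}-8\delta^2C-o_P(C).\end{aligned}$$

On $B_j\times B_j$, the matrix $X^0$ is constant and equal to $\operatorname{Im}G_{jj}/(\ell_j\delta)$. By (12), these values are close in mean square to $(1+\ell_j\delta^2)^{-1}\in[1-2\delta^2,1-\delta^2/2]$. Only $o_P(C)$ of them exceed $1$.

Set the rows and columns of those exceptional blocks to zero. Then add a nonnegative constant to each diagonal block so that its entries equal $1$. The result is a correlation matrix $X$ with $\|X\|=O(1)$ and
$$\|X-X^0\|_F\le3\delta^2\sqrt C+o_P(\sqrt C).$$
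Since $\mathbb E\|\hat A\|_F^2\le C$, we have $\|\hat A\|_F\le\sqrt C/\delta$ with probability at least $1-\delta^2$. On this event,
$$\langle A^{(2)},X\rangle\le-\sqrt v\Big(2\sum_j\sqrt{\ell_j}-7\delta C-o_P(C)\Big).$$

The other terms of $F(X)$ are $o_P(\sqrt n\,C)$. Indeed, $\langle J,X\rangle=O(C)$ gives $\langle\mathbb EA,X\rangle=O(n)$ and, by Lemma 1(iii), $\langle A^{(1)},X\rangle=O_P(\sqrt{nC})$.

For the quadratic term, each $A_{yc}$ is a sum of independent, bounded, nonnegative variables with total mean $O(n/C)=O(1)$. Hence $\mathbb EA_{yc}^4=O(n/C)$. Hölder's inequality and $|X_{yc}|\le1$ give
$$\langle A,X\circ X\rangle\le\Big(\sum_{y,c}A_{yc}^4\Big)^{1/4}\|X\|_F^{3/2}=O_P(n^{1/4}C).$$
Letting $\delta\to0$ sufficiently slowly finishes the proof. ∎

### A.8 Proof of Lemma 5

**Lemma 5 (Local Minimizers, after [24]).** *Let $f$ be a convex, twice continuously differentiable function of a matrix. Suppose that at every correlation matrix, $\sum_{i,j}|\partial_{ij}f|\le a$ and $\nabla^2f[M,M]\le\sum_{i,j}\omega_{ij}M_{ij}^2$ for some $\omega_{ij}\ge0$ with sum at most $a$. Let $X$ be the Gram matrix of a local minimizer of $f$ over unit vectors $x_i\in\mathbb R^d$, where $d\ge2$. Then every correlation matrix $X^*$ satisfies*
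$$f(X)\le f(X^*)+\frac{3a}{d-1}.$$

**Proof.** Let $X^*$ be the Gram matrix of vectors $x_i^*$. Let $H$ have $d$ rows and independent $N(0,1/d)$ entries, and put $\xi_i=(I-x_ix_i^\top)Hx_i^*$. Move $x_i$ along the curve $(x_i+t\xi_i)/\|x_i+t\xi_i\|$. At $t=0$,
$$\dot X_{ij}=\langle\xi_i,x_j\rangle+\langle x_i,\xi_j\rangle,\qquad\ddot X_{ij}=2\langle\xi_i,\xi_j\rangle-(\|\xi_i\|^2+\|\xi_j\|^2)X_{ij}.$$
We have $\mathbb E\langle\xi_i,\xi_j\rangle=X^*_{ij}(d-2+X_{ij}^2)/d$. Hence $\mathbb E\dot X_{ij}^2\le4/d$ and
$$\mathbb E\ddot X_{ij}=\frac2d\Big((d-1)(X^*_{ij}-X_{ij})-X^*_{ij}(1-X_{ij}^2)\Big).$$
The second derivative of $f$ along each such motion is nonnegative. Taking expectations gives
$$0\le\frac{2(d-1)}d\langle\nabla f(X),X^*-X\rangle+\frac{6a}d .$$
By convexity, $\langle\nabla f(X),X^*-X\rangle\le f(X^*)-f(X)$. ∎

The lemma applies to $F$ with $a=O(nC)$. It also applies to $\mathcal L$, viewed as a function of the joint Gram matrix of finitely many features and the classifier vectors, with $a=\max(2\beta,\beta^2)$.

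### A.9 Proof of Theorem 3

(a) Apply Lemma 4 and (11). Paired classes have equal classifier vectors, so they count as errors.

For (b) and (c), recall that the unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(3/\delta)^d$ points when $\delta\le1$. We take $\delta=3C^{-1/(2d)}$, so the net has at most $\sqrt C$ points.

(b) Put $\tau=\log C/\sqrt n\to\infty$ and $d=\lceil\sqrt{n\tau}\,\rceil$. Then $d\gg\sqrt n$ and $\delta\le3e^{-\sqrt\tau/4}$. Let unit vectors $w_y\in\mathbb R^d$ minimize $F$, and let $X$ be their Gram matrix. Lemma 4 with $\nu=0$ and Lemma 5 give $F(X)\le-(2-o(1))\sqrt v\,C$.

Pair classes that have the same nearest net point. At most $\sqrt C$ classes remain unpaired. For each pair $\{y,c\}$, introduce a new orthogonal unit vector $u_{yc}$ and define the unit vector
$$w'_y=w'_c=\tfrac12(w_y+w_c)+\tfrac12\|w_y-w_c\|\,u_{yc}.$$
Leave the other vectors unchanged. Then $\|w'_y-w_y\|\le2\delta$ for all $y$.

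Let $X'$ be the new Gram matrix, and let $\Pi$ average within pairs. Outside at most $2C$ entries, $X'$ equals $\Pi X\Pi$. Moreover, $\langle J,\Pi X\Pi\rangle=\langle J,X\rangle$ and $\|\Pi X\Pi\|_F\le\|X\|_F$. The part of $F$ involving $\mathbb EA$ therefore increases by at most $O(n)$.

Apply (3) to the changes in $w_y$ and in $w_y\otimes w_y$. By Lemma 1(ii), the part of $F$ involving $\tilde A$ changes by
$$O(\delta C\|\tilde A\|)=O(\delta\tau\sqrt n\,C)=o(\sqrt n\,C).$$
Thus $F(X')\le-(2-o(1))\sqrt v\,C$, and (11) proves (b).

(c) By the averaging and padding in Appendix A.6, $\mathcal L^*$ is the infimum over unit vectors with one feature per class. Take a minimizer of this form in dimension $d=\lfloor\log C/(2\log\log C)\rfloor$. By Lemma 5, its loss is at most $\mathcal L^*+O(1/d)$.

Move each $w_c$ to its nearest net point. The loss changes by at most $2\beta\delta\le6\beta/\log C$. At most $\sqrt C$ classes keep a classifier vector of their own, and all others count as errors. ∎

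These examples do not depend on counting ties as errors. Pair the tied classes, shrink all vectors slightly, and add one coordinate. Give the two classes of each pair classifier entries $\pm t$ and feature entries $\mp t$ in that coordinate. Both are then strictly misclassified, and the change in loss vanishes as $t\to0$.

### A.10 Proof of Theorem 4

(a) Theorem 2 gives $\mathcal L^*\ge\mathcal L_0-(1+o(1))\Delta$. Theorem 3(a) with $\nu=0$ gives the matching upper bound. Substituting into (1) yields
$$a_\gamma\,\mathrm{ERR}_\gamma(\theta)\le\frac{\mathcal L(\theta)-\mathcal L^*}{\Delta}+o(1)$$
uniformly in $\theta$, and $1/a_0=2+\sqrt2$. Theorem 3(a) with any $\nu>0$ rules out a smaller constant.

(b) By Lemma 5, every local minimizer has $\mathcal L-\mathcal L^*=O(1/d)$. This is $o(\Delta)$ when $d\gg\sqrt n$, so part (a) gives $\mathrm{ERR}_\gamma=o(1)$. ∎
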